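# Exact Approximation Thresholds for Minimum-Range Rewards in Inverse Reinforcement Learning with Incomplete Demonstrations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse reinforcement learning (IRL) seeks a reward function that explains a demonstrated policy. Melo, Lopes and Ferreira described all such rewards for a known finite Markov decision problem in which each state reveals a perturbed policy, an optimal policy, or nothing, and they gave one solution in closed form. This paper studies the selection of a solution of smallest range, with a prescribed margin wherever an optimal policy is revealed. For state-action rewards and discount $\gamma$, the closed form is within a factor $1/(1-\gamma)$ of the smallest range, and this is tight. With $k\ge2$ actions and rational input, we give a polynomial-time algorithm with factor $(1-\gamma^2/k)/(1-\gamma^2)$. For every fixed $k$ and rational $\gamma$, any smaller constant factor is NP-hard to achieve when transitions may be stochastic. For state-only rewards, we prove matching bounds at $(1-\gamma/k)/(1-\gamma)$.

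## 1 Introduction

Inverse reinforcement learning (IRL) asks for a reward function that accounts for observed behavior in a Markov decision problem (MDP). Ng and Russell [15] described the solutions when the optimal policy is fully known. Melo, Lopes and Ferreira [12] extended the description to demonstrations that are perturbed at some states and missing at others. They obtained a closed-form solution that needs no optimization, and treated the choice among solutions as a separate step.

That step matters as soon as rewards are bounded, as they are in [15], in Bayesian IRL with a uniform prior [17], and in work on feasible reward sets [13]. Only a solution of small enough range then belongs to the model. For complete policies, bounded rewards with large margins can be found by linear programming [15, 21]. Later analyses of the solution space address identifiability [4, 20] and its estimation under partial coverage [10]. To our knowledge, neither an approximation guarantee nor a hardness result has been stated for minimizing the range under an incomplete demonstration.

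In a different line of work, inverse optimization is known to become hard when only part of a solution is prescribed. This happens for shortest paths with interval costs [9], and [7] gives recent general results and further references. The closest result for MDPs is that of Banihashem et al. [3]. They show that the smallest $\ell_2$ change to a given reward that excludes inadmissible actions is NP-hard to approximate. These results concern other objectives or coordinate-wise bounds, and do not determine the factors studied here.

We make two contributions, both for finite MDPs with known dynamics, $k\ge2$ actions and discount $\gamma\in(0,1)$. Let $d=1$ for rewards $r(x)$ and $d=2$ for rewards $r(x,a)$, and set

$$
\rho_d=\frac{1-\gamma^d/k}{1-\gamma^d}.\tag{1}
$$

First, given rational data, we compute in polynomial time a solution whose range is at most $\rho_d$ times the minimum (Theorem 5). The algorithm solves one linear program and then performs at most four steps of a truncated value iteration. Second, for every fixed $k$ and rational $\gamma$, any smaller constant factor is NP-hard to achieve (Theorem 8). The lower bound uses stochastic transitions and needs no assumption beyond $\mathrm P\ne\mathrm{NP}$.

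Some further facts come out of the analysis:

- For $d=2$, the closed form of [12] has worst-case factor exactly $1/(1-\gamma)$. As $\gamma\to1$, an efficient method can divide this by $2k/(k-1)$, and by no more unless $\mathrm P=\mathrm{NP}$.
- Deciding whether some reward with values in $[0,1]$ explains an incomplete demonstration is NP-complete.
- The minimum range can be computed exactly if no demonstrated action can lead to an unobserved state.

## 2 Background

### 2.1 Markov Decision Problems

We consider finite sets $\mathcal X$ of states and $\mathcal A=\{1,\dots,k\}$ of actions, transition probabilities $\mathsf P(x,a,y)$, and a discount $\gamma\in(0,1)$. We write

$$
H=\frac1{1-\gamma},\qquad \mathsf P_av(x)=\sum_y\mathsf P(x,a,y)v(y),\qquad u_+=\max\{u,0\},
$$

and often use $1+\gamma H=H$. The optimal value function $V_r$ of a reward $r$ is the unique solution of the Bellman equation

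$$
V_r(x)=\max_aQ_r(x,a),\qquad Q_r(x,a)=r(x,a)+\gamma\mathsf P_aV_r(x).
$$

The *gap* $G_r(x,a)=V_r(x)-Q_r(x,a)$ is the negative of the advantage function. Adding a constant to $r$ leaves the gaps unchanged, and multiplying $r$ by $c>0$ multiplies them by $c$. If $0\le r\le B$, then $V_r$, $Q_r$ and $G_r$ take values in $[0,BH]$.

### 2.2 Demonstrations

Following [12], each state is of one of three kinds.

- **Perturbed policy observed.** The learner sees $\pi(x,a)\propto e^{\eta Q_r(x,a)}$ for a known confidence $\eta>0$. This is the same as knowing that $G_r(x,a)$ equals $g(x,a)=\eta^{-1}\ln\big(\max_b\pi(x,b)/\pi(x,a)\big)$.
- **Optimal policy observed.** The learner sees the set of optimal actions. Arbitrarily small rewards can explain this information, so we prescribe a margin $g(x,a)>0$ for each other action. We put $g(x,a)=0$ for the optimal ones.
- **Policy unobserved.** The learner sees nothing.

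Let $\mathcal O$ be the set of states of the first two kinds and $\mathcal U=\mathcal X\setminus\mathcal O$. Then $g\ge0$ and $\min_ag(x,a)=0$ on $\mathcal O$. We exclude the trivial case $g\equiv0$. A pair $(x,a)$ with $x\in\mathcal O$ is *demonstrated* if $x$ is perturbed or $g(x,a)=0$. These are the pairs that the demonstrator plays with positive probability.

**Definition 1 (Solution)** *A function $G$ on $\mathcal O\times\mathcal A$ fits the demonstration at scale $\lambda\ge0$ if $G=\lambda g$ on the demonstrated pairs and $G\ge\lambda g$ on the other pairs. A reward $r$ is a solution if $G_r$ fits at scale $1$.*

Any $G$ that fits satisfies $\min_aG(x,a)=0$ on $\mathcal O$. In statements about running time, the input consists of the kinds of the states and of rational $\mathsf P$, $\gamma$ and $g$, written in binary.

## 3 Reward Selection

### 3.1 The Smallest Range

The *range* of $r$ is $\max r-\min r$. Let $\mathrm{OPT}_2$ be the smallest range of a solution. Let $\mathrm{OPT}_1$ be the smallest range of a solution that depends only on the state, or $\infty$ if there is none. Both are positive because $g\not\equiv0$. They are attained when finite, because $G_r$ is continuous in $r$ and we may normalize $\min r=0$.

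By shifting and scaling, $1/\mathrm{OPT}_d$ is the largest scale at which a reward with values in $[0,1]$ fits. For optimal demonstrations with unit margins, it is thus the largest achievable margin, a worst-state version of the criterion in [15]. For perturbed demonstrations with $g$ computed at $\eta=1$, $\mathrm{OPT}_d$ is the least confidence at which a reward in $[0,1]$ generates the observed policy.

### 3.2 The Closed Form of Melo, Lopes and Ferreira

Setting the value function to zero in equation (12) of [12], and the unconstrained advantages to zero, gives the reward $r^\circ=-g$ on $\mathcal O$ and $r^\circ=0$ on $\mathcal U$. It has $V_{r^\circ}=0$ and is a solution for all dynamics.

**Proposition 2** *The range of $r^\circ$ is at most $H\cdot\mathrm{OPT}_2$. For every $k\ge2$ and $\gamma$, equality holds on some instance.*

**Proof:** The range of $r^\circ$ is $\max g$, and a solution of range $B$ has gaps at most $BH$. This proves the bound.

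For equality, take one observed state $z$ and two absorbing unobserved states $\top$ and $\bot$. Action $1$ leads from $z$ to $\top$ and the others lead to $\bot$. Let $g(z,\cdot)=(0,H,\dots,H)$. The reward equal to $1$ at $(z,1)$ and at $\top$, and $0$ elsewhere, is a solution of range $1$. □

To do better, one must use the freedom of potential shaping [14], as well as the freedom to choose the optimal actions on $\mathcal U$. The latter makes the problem non-convex. Indeed, an upper bound $r\le1$ requires

$$
V_r(x)\le1+\gamma\mathsf P_aV_r(x)\quad\text{for some action }a,\tag{2}
$$

and at an unobserved state we do not know which.

## 4 Characterization of the Achievable Factors

We first relax (2) to a linear program and show how to round it. We then prove that the loss in the rounding is unavoidable.

### 4.1 A Linear Relaxation

The program has a scale $\lambda\ge0$, values $f(x)\in[0,H]$ for $x\in\mathcal X$, and rewards $s(x,a)\in[0,1]$ for $x\in\mathcal O$. When $d=1$ we require $s(x,a)$ to be independent of $a$. There are also non-negative variables $p_{xa}$, $p_{xa,yb}$ and $h_{xa}(z)$, for $x,y\in\mathcal U$, $a,b\in\mathcal A$ and $z\in\mathcal X$. The variables $p$ stand for indicators that $a$ is chosen at $x$, and that in addition $b$ is chosen at $y$. They are used in the manner of lift-and-project relaxations [2, 19].

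We maximize $\lambda$ subject to the condition that

$$
G(x,a):=f(x)-s(x,a)-\gamma\mathsf P_af(x)\quad\text{fits at scale }\lambda,\tag{3}
$$

and, for all $x\in\mathcal U$ and $a\in\mathcal A$, to

$$
\gamma\mathsf P_af(x)\le f(x)\le H-\gamma\mathsf P_ah_{xa}(x),\tag{4}
$$

$$
\sum_{c\in\mathcal A}p_{xc}=1,\qquad\sum_{b\in\mathcal A}p_{xa,yb}=p_{xa}\qquad(y\in\mathcal U),\tag{5}
$$

$$
h_{xa}(y)\ge p_{xa}H-f(y)\qquad(y\in\mathcal X),\tag{6}
$$

$$
h_{xa}(y)\ge\gamma\sum_z\mathsf P(y,b,z)\big(p_{xa,yb}H-f(z)\big)_+\qquad(y\in\mathcal U,\ b\in\mathcal A).\tag{7}
$$

One auxiliary variable for each positive part turns this into a linear program of polynomial size.

**Lemma 3** *The program has an optimal value $\lambda^*$, and $\lambda^*\ge1/\mathrm{OPT}_d$.*

**Proof:** Let $r$ be a reward of type $d$, with values in $[0,1]$, whose gaps fit at scale $\lambda$. Let $\sigma$ be a deterministic optimal policy for $r$. Take $f=V_r$, take $s=r$ on $\mathcal O$, and put

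$$
p_{xa}=\mathbf 1[a=\sigma(x)],\qquad p_{xa,yb}=p_{xa}\mathbf 1[b=\sigma(y)],\qquad h_{xa}=p_{xa}(H-f).
$$

Conditions (3), (5) and (6) are immediate, and the left half of (4) follows from $r\ge0$. Inequality (2) holds for the action $\sigma(x)$ and can be written as

$$
H-f(x)\ge\gamma\mathsf P_{\sigma(x)}(H-f)(x).
$$

This gives the right half of (4) when $p_{xa}=1$, and (7) when $p_{xa,yb}=1$. In the remaining cases these constraints follow from $0\le f\le H$.

Taking $r=0$ shows that the program is feasible. Taking a shifted and scaled solution of minimum range gives $\lambda=1/\mathrm{OPT}_d$, if $\mathrm{OPT}_d$ is finite. The program is bounded because $\lambda g\le G\le H$. □

### 4.2 Rounding

Fix a feasible point of the program. For $d=2$ we lower $f$ on $\mathcal U$, which reduces the rewards needed there, and compensate at the observed states. The largest decrease will be $\Delta=\rho_1-\rho_2$. From (1), $\rho_1=H(1-\gamma/k)$ and $(1+\gamma)\rho_2=1+\gamma\rho_1$. Hence

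$$
1+\gamma\Delta=\rho_2,\tag{8}
$$

and $\Delta\ge0$ because $\rho_2\ge1$. We also need

$$
\rho_2-\frac{H(k-\gamma)}{k^2}=\frac{H(k-1)(k-\gamma-\gamma^2)}{k^2(1+\gamma)}\ge0.\tag{9}
$$

In particular, $\rho_2\ge H/k^2$.

Define $w_0=0$ and

$$
w_{i+1}(x)=\begin{cases}f(x),&x\in\mathcal O,\\[2pt] \min\big\{f(x),\ \rho_2+\gamma\max_a\mathsf P_aw_i(x)\big\},&x\in\mathcal U.\end{cases}
$$

The update is monotone and $w_1\ge0$, so $w_0\le w_1\le w_2\le\dots\le f$.

**Lemma 4** *We have $w_3\ge f-\Delta$.*

**Proof:** The claim is trivial on $\mathcal O$. Fix $x\in\mathcal U$ and, using (5), an action $a$ with $p_{xa}\ge1/k$. We first show that

$$
w_2(y)\ge H/k-h_{xa}(y)\qquad\text{for all }y\in\mathcal X.\tag{10}
$$

If $w_2(y)=f(y)$, this follows from (6). Otherwise $y\in\mathcal U$ and $w_2(y)=\rho_2+\gamma\max_b\mathsf P_bw_1(y)$. Choose $b$ with $p_{xa,yb}\ge1/k^2$. Since $\rho_2\ge H/k^2$,

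$$
w_1\ge\min\{f,H/k^2\}\ge H/k^2-\big(p_{xa,yb}H-f\big)_+.
$$

By (7) and then (9),

$$
w_2(y)\ge\rho_2+\gamma H/k^2-h_{xa}(y)\ge H/k-h_{xa}(y),
$$

which proves (10).

Now (10) and the right half of (4) give

$$
\rho_2+\gamma\mathsf P_aw_2(x)\ \ge\ \rho_2+\gamma H/k-H+f(x)\ =\ f(x)-\Delta.
$$

Both terms in the minimum that defines $w_3(x)$ are therefore at least $f(x)-\Delta$. □

**Theorem 5** *Let $d\in\{1,2\}$. There is a polynomial-time algorithm that, given a rational instance with $k\ge2$ actions, returns a solution of type $d$ with range at most $\rho_d\cdot\mathrm{OPT}_d$, or correctly reports that none exists. Both $k$ and $\gamma$ may be part of the input.*

**Proof:** Solve the program. If $\lambda^*=0$, there is no solution by Lemma 3. Otherwise we construct a reward $r$ with values in $[0,\rho_d]$ whose gaps on $\mathcal O$ equal the function $G$ in (3). Then $r/\lambda^*$ is a solution of range at most $\rho_d/\lambda^*\le\rho_d\cdot\mathrm{OPT}_d$.

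Let $w=f$ if $d=1$, and $w=w_4$ if $d=2$. Define

$$
r(x,a)=\begin{cases}s(x,a)+\gamma\mathsf P_a(f-w)(x),&x\in\mathcal O,\\[2pt] w(x)-\gamma\max_b\mathsf P_bw(x),&x\in\mathcal U.\end{cases}\tag{11}
$$

For $d=1$ this depends only on the state. On $\mathcal O$ we have $w=f$, so

$$
r(x,a)+\gamma\mathsf P_aw(x)=w(x)-G(x,a),
$$

and the maximum over $a$ is $w(x)$. On $\mathcal U$ the Bellman equation holds by (11). Thus $V_r=w$, and $G_r=G$ on $\mathcal O$. It remains to bound $r$.

*Case $d=1$.* On $\mathcal O$, $r=s\in[0,1]\subset[0,\rho_1]$. On $\mathcal U$, $r\ge0$ by (4). For $x\in\mathcal U$, choose $a$ with $p_{xa}\ge1/k$. Then (4) and (6) give $f(x)\le H-\gamma H/k+\gamma\mathsf P_af(x)$, so $r(x)\le\rho_1$.

*Case $d=2$.* By Lemma 4, $0\le f-w\le\Delta$. On $\mathcal O$ this gives $0\le r\le1+\gamma\Delta=\rho_2$.

Now let $x\in\mathcal U$. Since $w_3\le w$, we have $w(x)\le\rho_2+\gamma\max_b\mathsf P_bw(x)$, so $r(x,a)\le\rho_2$. For the lower bound, use $w\le f\le w_3+\Delta$. For each $b$, (4) and (8) give

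$$
\gamma\mathsf P_bw(x)\le f(x)\qquad\text{and}\qquad\gamma\mathsf P_bw(x)\le\rho_2+\gamma\mathsf P_bw_3(x).
$$

Hence $\gamma\max_b\mathsf P_bw(x)\le w_4(x)$, which means that $r(x,a)\ge0$. □

### 4.3 A Matching Lower Bound

We reduce from Label Cover. An instance is a bipartite graph without isolated vertices, with a map $\phi_{uv}:[N]\to[M]$ for each edge from a left vertex $u$ to a right vertex $v$. A labeling $\ell$ gives labels in $[N]$ to left vertices and labels in $[M]$ to right vertices. It satisfies the edge $uv$ if $\phi_{uv}(\ell(u))=\ell(v)$. We use the following consequence of the PCP and parallel repetition theorems.

**Theorem 6 ([1, 18])** *For every $\kappa>0$ there are constants $N,M$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where none satisfies more than a fraction $\kappa$ of them.*

The reduction uses the biased long code of Dinur and Safra [6], in the way Dinur, Guruswami, Khot and Regev [5] do for hypergraph vertex cover. For $k$-element hyperedges, their argument gives covers of weight about $1/(k-1)$, whereas we need $1/k$. For vertex cover, that value was obtained under the Unique Games Conjecture [8], and a recent preprint proves NP-hardness of every factor below two for graphs [16]. We use neither result. A random transition lets us average over $m$ hyperedges, and we arrange that at most one of them is left uncovered.

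The next lemma is a form of the bound on multiply intersecting families used in [5]. We include a short proof based on Marton's sequential coupling [11].

**Lemma 7** *Let $\delta>0$ and $q=1/k+\delta<1$. Let $\mu$ be the law of a subset of $[N]$ that contains each element independently with probability $q$. If $\mu(\mathcal F)\ge\alpha>0$, there are $C^1,\dots,C^k\in\mathcal F$, not necessarily distinct, with*

$$
\Big|[N]\setminus\bigcup_aC^a\Big|\le\frac{k\ln(1/\alpha)}{8\delta}.
$$

**Proof:** Let $\nu$ be $\mu$ conditioned on $\mathcal F$. For $C\sim\nu$, let $q_i(C)$ be the conditional probability that $i\in C$ given $C\cap[i-1]$. The chain rule for relative entropy and Pinsker's inequality give

$$
2\sum_i\mathbb E_\nu\big(q_i(C)-q\big)^2\le\mathrm{KL}(\nu\,\|\,\mu)\le\ln(1/\alpha).
$$

Build $C^1,\dots,C^k$ together, one element at a time. At step $i$, lay consecutive arcs of lengths $q_i(C^1),\dots,q_i(C^k)$ around a circle of circumference $1$. Draw a fresh uniform point on the circle, and put $i$ in $C^a$ if the point lies in arc $a$. Each $C^a$ then has law $\nu$. Given the past, $i$ is left uncovered with probability

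$$
\Big(1-\sum_aq_i(C^a)\Big)_+\le\sum_a\big(q-q_i(C^a)-\delta\big)_+\le\sum_a\frac{\big(q-q_i(C^a)\big)^2}{4\delta},
$$

where we used $(u-\delta)_+\le u^2/(4\delta)$. Summing over $i$, the expected number of uncovered elements is at most $k\ln(1/\alpha)/(8\delta)$. Some outcome does at least as well. □

**Theorem 8** *Fix $d\in\{1,2\}$, $k\ge2$, a rational $\gamma\in(0,1)$ and $0<\varepsilon<\rho_d-1$. It is NP-hard to distinguish instances with $\mathrm{OPT}_d\le1$ from instances with $\mathrm{OPT}_d>\rho_d-\varepsilon$.*

*This holds when all observed states are perturbed, and also when all of them reveal an optimal policy. Moreover, all observed states may be taken to have the same vector $g(x,\cdot)=(0,g_0,\dots,g_0)$, and every trajectory reaches an absorbing state within two steps.*

**Proof:** *Parameters.* For a rational $\delta>0$ and an integer $m\ge\max\{2,\gamma H\}$, put

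$$
q=\frac1k+\delta,\qquad\beta=q+\frac1m,\qquad g_0=d-1+\gamma H(1-\gamma\beta).
$$

As $\delta\to0$ and $m\to\infty$,

$$
\frac{g_0}{d-1+\gamma+\gamma^2\delta H}\ \longrightarrow\ \frac{d-1+\gamma\rho_1}{d-1+\gamma}=\rho_d.\tag{12}
$$

Fix $\delta$ and $m$ so that $\beta<1$ and the left side of (12) exceeds $\rho_d-\varepsilon$. Let $t=\lceil k\ln(1+1/\delta)/(8\delta)\rceil$. Take a Label Cover instance from Theorem 6 with $\kappa=1/(mt^2)$, and let $\mu$ be as in Lemma 7.

*Construction.* A *test* $\tau$ consists of a right vertex $v$, neighbors $u_1,\dots,u_m$ of $v$ (repetitions allowed), and sets $C_j^a\subseteq[N]$ for $j\in[m]$ and $a\in\mathcal A$. Writing $D_j=[N]\setminus\bigcup_aC_j^a$, we require that

$$
\phi_{u_1v}(D_1),\ \dots,\ \phi_{u_mv}(D_m)\quad\text{are pairwise disjoint.}\tag{13}
$$

The MDP has the following states.

- An absorbing state $\bot$, and an absorbing state $y(u,C)$ for each left vertex $u$ and each $C\subseteq[N]$.
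- A state $x(\tau,j)$ for each test $\tau$ and each $j\in[m]$. Action $a$ leads from it to $y(u_j,C_j^a)$.
- A state $z(\tau)$ for each test $\tau$. Action $1$ leads to $x(\tau,j)$ with $j$ uniform. Every other action leads to $\bot$ with probability $1-\gamma$, and otherwise to $y(u_j,C)$ with $j$ uniform and, independently, $C\sim\mu$.

Only the states $z(\tau)$ are observed, each with $g=(0,g_0,\dots,g_0)$. The argument below applies to either kind of observation. Since $k$, $m$ and $N$ are constants, the construction takes polynomial time.

*Completeness.* Suppose that $\ell$ satisfies all edges. Give reward $0$ to $\bot$ and reward $\mathbf 1[\ell(u)\in C]$ to $y(u,C)$. The value of $y(u,C)$ is then $H\cdot\mathbf 1[\ell(u)\in C]$.

For a test $\tau$, let $n_\tau$ count the indices $j$ with $\ell(u_j)\in D_j$. For each such index $\ell(v)\in\phi_{u_jv}(D_j)$, so $n_\tau\le1$ by (13). Give every state $x(\tau,j)$ the reward $1-(1-n_\tau)\gamma H/m$, which lies in $[0,1]$. The value of $x(\tau,j)$ is this reward plus $\gamma H\cdot\mathbf 1[\ell(u_j)\notin D_j]$. Therefore, at $z=z(\tau)$,

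$$
\mathsf P_1V_r(z)=H-\gamma H/m,\qquad\mathsf P_aV_r(z)=\gamma qH\quad(a\ne1).
$$

Set $r(z,1)=d-1$ and $r(z,a)=0$ for $a\ne1$. Then

$$
Q_r(z,1)-Q_r(z,a)=d-1+\gamma H(1-\gamma\beta)=g_0>0\qquad(a\ne1).
$$

The reward is thus a solution with values in $[0,1]$, and it depends only on the state when $d=1$. Hence $\mathrm{OPT}_d\le1$.

*Soundness.* Suppose that no labeling satisfies more than a fraction $\kappa$ of the edges. Let $r$ be a solution of type $d$, shifted to take values in $[0,B]$, where $B$ is its range. Write $V=V_r$, so that $0\le V\le BH$. For each left vertex $u$, let

$$
\bar V_u=\mathbb E_{C\sim\mu}V(y(u,C)),\qquad\mathcal F_u=\{C:\ V(y(u,C))\le(1+\delta)\bar V_u\}.
$$

Markov's inequality gives $\mu(\mathcal F_u)\ge\delta/(1+\delta)$, and this is trivially true if $\bar V_u=0$. By Lemma 7, there are $C_u^1,\dots,C_u^k\in\mathcal F_u$ that leave uncovered a set $D_u$ of size at most $t$.

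We claim that some right vertex $v$ has neighbors $u_1,\dots,u_m$, repetitions allowed, for which the sets $\phi_{u_jv}(D_{u_j})$ are pairwise disjoint. Suppose not. Then every $D_u$ is non-empty, since otherwise we could repeat $u$ a total of $m$ times. For each $v$, choose a maximal set of neighbors whose sets $\phi_{uv}(D_u)$ are pairwise disjoint, and let $K_v$ be the union of those sets. Then $|K_v|\le(m-1)t$, and $K_v$ meets $\phi_{uv}(D_u)$ for every neighbor $u$ of $v$.

Label each $u$ uniformly from $D_u$ and each $v$ uniformly from $K_v$, independently. Every edge is satisfied with probability at least $1/((m-1)t^2)>\kappa$. This contradiction proves the claim.

The vertices in the claim, with the sets $C_j^a=C_{u_j}^a$, form a test $\tau$. Let $z=z(\tau)$ and $\bar V=\frac1m\sum_j\bar V_{u_j}$. Every action at $x(\tau,j)$ leads to a state of value at most $(1+\delta)\bar V_{u_j}$. Together with $V(\bot)\ge0$, this gives

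$$
\mathsf P_1V(z)\le B+\gamma(1+\delta)\bar V,\qquad\mathsf P_2V(z)\ge\gamma\bar V.
$$

Also $r(z,1)-r(z,2)\le(d-1)B$. Since action $1$ is optimal at $z$,

$$
g_0\le Q_r(z,1)-Q_r(z,2)\le(d-1)B+\gamma B+\gamma^2\delta\bar V\le B\big(d-1+\gamma+\gamma^2\delta H\big).
$$

By our choice of $\delta$ and $m$, we get $B>\rho_d-\varepsilon$. □

Multiplying $g$ by a positive constant multiplies $\mathrm{OPT}_d$ by the same constant. The inapproximability therefore persists with unit margins. It also persists if every observed state shows one fixed perturbed policy, such as $(2,1,\dots,1)/(k+1)$. In particular, it is not caused by the numerical precision of the demonstration.

### 4.4 The Closed Form Revisited

Unless $\mathrm P=\mathrm{NP}$, Proposition 2 and Theorems 5 and 8 show that the worst-case factor of the closed form can be divided by

$$
\frac H{\rho_2}=\frac{1+\gamma}{1-\gamma^2/k}
$$

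and by no larger constant. This ratio is always below $4$, and it tends to $2k/(k-1)$ as $\gamma\to1$. The linear dependence on the horizon $H$ cannot be removed.

**Corollary 9** *For $d\in\{1,2\}$, fixed $k\ge2$ and fixed rational $\gamma\in(0,1)$, it is NP-complete to decide whether there is a solution of type $d$ with values in $[0,1]$.*

**Proof:** Hardness follows from Theorem 8. For membership in NP, guess an optimal action at each unobserved state. The Bellman equation and Definition 1 then form a system of linear inequalities in $r$ and $V_r$. □

The difficulty arises only where the demonstrator can leave the observed states.

**Proposition 10** *If every demonstrated pair leads only to observed states, then a solution of minimum range, when one exists, can be computed in polynomial time for both $d=1$ and $d=2$.*

**Proof:** Take an optimal point of the program, and let $r=s$ on $\mathcal O$ and $r=0$ on $\mathcal U$. Let $w$ equal $f$ on $\mathcal O$ and be the unique solution of $w=\gamma\max_a\mathsf P_aw$ on $\mathcal U$. By the left half of (4), iterating this contraction from $f$ gives a non-increasing sequence, so $w\le f$.

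On $\mathcal O$ we thus have $r(x,a)+\gamma\mathsf P_aw(x)\le w(x)-G(x,a)$, with equality on demonstrated pairs. Hence $V_r=w$ and $G_r$ fits at scale $\lambda^*$. By Lemma 3, $r/\lambda^*$ has range at most $\mathrm{OPT}_d$. □

This covers complete demonstrations. It also covers the case in which $\mathcal O$ is the set of all states the demonstrator can reach, the analogue of the offline model of [10]. The hypothesis can fail when states are sampled independently, as in [12].

## 5 A Simple Example

A five-state MDP shows where $\rho_2$ comes from. Let $k=2$ and $\gamma=0.9$, so that $H=10$ and $\rho_2\approx3.13$. The states $y_1$, $y_2$ and $\bot$ are absorbing. At a state $x$, action $a$ leads to $y_a$. At the only observed state $z$, action $1$ leads to $x$. Action $2$ leads to each of $y_1$ and $y_2$ with probability $\gamma/2$, and otherwise to $\bot$. The gap of action $2$ at $z$ is $g_0=H(1-\gamma^2/2)=5.95$, which is also the range of the closed form.

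There is a solution of range $1$ that pays $1$ at $(z,1)$, at $x$ and at $y_1$, and nothing elsewhere. Exchanging $y_1$ and $y_2$ gives another. However, any solution of range $B$ that values $y_1$ and $y_2$ equally satisfies $g_0\le(1+\gamma)B$, by the last step in the proof of Theorem 8. Such a solution has $B\ge\rho_2$.

The program admits the average of the two points given by the solutions of range $1$. It has $\lambda=1$, $f(x)=10$ and $f(y_1)=f(y_2)=5$. Rounding lowers the value of $x$ by $\Delta\approx2.37$. It returns the reward $\rho_2$ at $x$ and at $(z,1)$, the reward $0.5$ at $y_1$ and $y_2$, and $0$ elsewhere.

A smaller range thus requires a commitment about where the unobserved part of the policy goes. Here that commitment is easy to make. In Theorem 8, making all such commitments consistently amounts to solving Label Cover.

## 6 Concluding Remarks

We have determined, for every number of actions and every rational discount, how well the smallest range can be approximated in polynomial time in the model of [12], assuming $\mathrm P\ne\mathrm{NP}$. Rewards of the form $r(x,a,y)$ have the same threshold as $d=2$. Averaging over $y$ preserves the gaps and does not increase the range.

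The results are worst-case, and they take the dynamics and the function $g$ as given, so sampling error is not considered. The hard instances use random transitions with a constant number of successors, but our constant grows as $\varepsilon\to0$. We have not determined the thresholds for deterministic dynamics, for a prescribed small number of successors, or for rewards restricted to a given set of features.
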